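# Optimal estimation of extreme Wang risk measures for heavy-tailed distributions under a von Mises condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme Wang distortion risk measure is an arbitrary weighted average of the high quantiles of a loss. We determine how accurately each of these measures can be estimated from $n$ independent heavy-tailed observations. The tail index lies in a compact range, and the von Mises remainder is bounded by a square-integrable envelope. When the envelope is known, we give a formula for the minimax relative error, up to constants that depend neither on the distortion nor on the level. The risk measure need only be finite, and one fitted distribution attains the bound for each distortion. For polynomial envelopes we find the exact asymptotic constant under a one-sided error criterion, and an estimator attaining it. This holds for a fixed distortion whose risk measure remains finite at a slightly larger tail index, at levels tending to 1 within the range of consistent estimation. When the exponent of a polynomial envelope is unknown, we determine the worst-case price of adaptation, relative to a benchmark that matches the minimax error away from the boundary of finiteness. It is of order $(\log\log n)^{1/2}$ if the estimator may be tuned to the risk measure, and of order $(\log n)^{1/4}$ if all estimates must come from one fitted distribution.

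**AMS Subject Classifications:** 62G32, 62C20, 62G30, 91G70.

**Keywords:** adaptation, distortion risk measure, extreme-value statistics, heavy-tailed distribution, minimax estimation.

## 1 Introduction

An insurer must hold capital against losses that appear rarely, or never, in its records. For heavy-tailed losses, the usual method is to estimate the tail index $\gamma$ (Hill, 1975) and to extrapolate a moderately high quantile along a power law (Weissman, 1978). One quantile says little about the losses beyond it. This motivates risk measures that average over the tail, such as the distortion risk measures (DRMs) of Wang (1996).

El Methni and Stupfler (2017) attached an extreme Wang DRM to every distortion function $g$ and every high level $\delta$, and proposed two estimators. The AE estimator integrates a fitted Pareto tail, and the PL estimator integrates the empirical quantile function. At intermediate levels, the first is consistent if $\int_0^1p^{-\gamma-\varepsilon}dg(p)<\infty$ for some $\varepsilon>0$. Both are asymptotically normal under a second-order condition if $\int_0^1p^{-\gamma-1/2-\varepsilon}dg(p)<\infty$. The authors ask what to do when integrability is close to failing, and they describe the choice of threshold as difficult. Behind both problems lies a more basic one: how well can a given extreme Wang DRM be estimated, and by which estimator?

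Several estimators have been designed for very heavy tails. Peng (2001) estimated the mean by splicing the empirical distribution with a Pareto tail. Necir and Meraghni (2009) and Necir *et al.* (2010) did so for the Proportional Hazard premium and the Conditional Tail Expectation. El Methni and Stupfler (2018) studied corrected trimmed and winsorised estimators. These papers prove limit theorems for particular procedures.

Optimality theory has mostly concerned the tail index. Hall and Welsh (1984) found its best rate, and Drees (2001) obtained nearly sharp constants. Novak (2014) gave lower bounds that also cover quantiles at one order of level. Adaptation to the second-order parameter was studied by Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer *et al.* (2025). Bartl and Eckstein (2024) treat the expected shortfall without a tail model. We know of no optimality theory for general extreme Wang DRMs.

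This paper provides one, for independent data under a von Mises condition. There are three main results.

* Theorem 1 gives the order of the minimax relative error in finite samples, when the bound on the von Mises remainder is known. It covers every distortion and every level $\delta\ge1-1/e$ for which the risk measure is finite.
* Theorem 2 gives the exact constant and an efficient estimator, for a polynomial bound and a fixed distortion. It needs only the first of the two integrability conditions above.
* Theorem 3 treats a polynomial bound with unknown exponent. In the worst case, fitting one distribution and then computing all risk measures from it is strictly worse than tuning the estimator to the risk measure. We find the order of the loss for both strategies.

Section 2 recalls extreme Wang DRMs. Section 3 presents the model, the estimators and the results. Section 4 gives examples and Section 5 is a discussion. All proofs are in the Appendix.

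## 2 Wang risk measures

Let $X$ be a positive random variable with distribution function $F$ and quantile function $q$. A distortion function is a nondecreasing, right-continuous map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The extreme Wang DRM at level $\delta$ is

$$R=R_{g,\delta}(F)=\int_0^1q(1-(1-\delta)p)\,dg(p).\tag{1}$$

The choice $g(p)=\mathbb I\{p=1\}$ gives the Value-at-Risk (VaR), and $g(p)=p$ gives the Tail Value-at-Risk (TVaR). Concave distortions give coherent risk measures. We always assume $1-1/e\le\delta<1$, which keeps the lower tail out of the problem.

It is convenient to work on a logarithmic scale. Put $\ell(u)=\log q(1-e^{-u})$ and $u_\delta=-\log(1-\delta)\ge1$. Let $\mu$ be the image of $dg$ under $p\mapsto u_\delta-\log p$. Then $R=\int e^\ell d\mu$. When $R<\infty$ we define

$$\nu(du)=R^{-1}e^{\ell(u)}\mu(du),\qquad w(u)=\nu([u,\infty)).\tag{2}$$

Thus $w(u)$ is the share of the risk measure that comes from quantiles of order at least $1-e^{-u}$. It is nonincreasing and equals 1 on $[0,1]$. The distortion and the level enter our error bounds only through $w$.

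## 3 Framework

### 3.1 The model and the benchmark

Let $X_1,\dots,X_n$, $n\ge3$, be independent copies of $X$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Fix $\Gamma\ge4$. An *envelope* is a nonincreasing function $a:[0,\infty)\to(0,1/2]$ such that $\int_0^\infty a^2\le\Gamma$ and $a(u)\le\Gamma a(u+1)$ for all $u$.

**Condition $\mathcal H(a)$:** the function $\ell$ extends to a locally absolutely continuous function on $[0,\infty)$, and almost everywhere

$$\ell'(u)=\gamma(1+\eta(u)),\qquad|\eta(u)|\le a(u),\qquad\text{with }1/\Gamma\le\gamma\le\Gamma.\tag{3}$$

We also write $\mathcal H(a)$ for the set of such $F$. Unlike the usual second-order condition, (3) requires absolute continuity. On the other hand, $\eta$ need not be regularly varying or of constant sign. The main example is the *polynomial envelope*

$$a_\rho(u)=\min(1/2,Ae^{\rho u}),\qquad A>0,\ \rho<0,$$

which is a power of the return period $e^u$. Whenever we use it, $\Gamma$ is taken large enough for it to be an envelope. Slowly decreasing envelopes such as $2/(u+4)$ are also allowed.

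For an integer $k$ with $1\le k\le n/e$, set

$$T=\log\frac nk,\quad\tau=k^{-1/2},\quad s(u)=\Big(\frac{e^u}n\Big)^{1/2},\quad y(u)=(u-T)_+,\quad\sigma^2=\int_0^Tw^2s^2\,du.\tag{4}$$

Note that $s(T)=\tau$. Let $k_n=k_n(a)$ be the largest such $k$ for which $a(T)\le\tau$. For $a_\rho$ it is of order $n^{2|\rho|/(1+2|\rho|)}$. With $k=k_n$, our benchmark is

$$r_n(F)=\sigma+\int\min(1,\tau y)\,d\nu=\Big(\frac1n\int_0^Tw(u)^2e^u\,du\Big)^{1/2}+\frac1{\sqrt k}\int_T^{T+\sqrt k}w(u)\,du.\tag{5}$$

The first term is a sampling error and the second an extrapolation error. Clearly $r_n\le2$.

### 3.2 Estimation using a spliced quantile function

For $u\ge1$ let $\ell_n(u)=\log X_{n-\lfloor ne^{-u}\rfloor,n}$. Let $\widehat\gamma_k=k^{-1}\sum_{i=1}^k\log(X_{n-i+1,n}/X_{n-k,n})$ be the Hill estimator. The splice of Peng (2001) is

$$\widehat\ell_k(u)=\ell_n(u\wedge T)+\widehat\gamma_k\,y(u),\qquad\widehat R_k=\int e^{\widehat\ell_k}d\mu.\tag{6}$$

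When $k\ge n(1-\delta)$, this is the extrapolated AE estimator. Near the boundary of integrability, a small positive error in $\widehat\gamma_k$ can make it infinite. We therefore lighten the fitted tail. Given $x\ge1$, let $\widetilde R$ be defined by (6) with $k=k_n$ and with $\widehat\gamma_k$ replaced by $(\widehat\gamma_k-K\sqrt x\,\tau)_+$.

**Theorem 1.** *There are positive constants $K,C,c,c_0$, depending only on $\Gamma$, such that the following holds for every envelope $a$ and all $n$, $g$ and $\delta$.*

*(i) If $x\ge1$ and $k_n\ge Cx$, then for every $F\in\mathcal H(a)$ with $R<\infty$,*
$$\mathbb P_F\big(|\widetilde R/R-1|>C\sqrt x\,r_n(F)\big)\le e^{-x}.$$

*(ii) For every $F\in\mathcal H(c_0a)$ with $\gamma\ge2/\Gamma$ and $R<\infty$, there is $F_1\in\mathcal H(a)$ with a finite risk measure such that every estimator $\widehat R$ satisfies*
$$\max_{F'\in\{F,F_1\}}\mathbb P_{F'}\big(|\widehat R/R_{g,\delta}(F')-1|\ge c\,r_n(F')\big)\ge1/3.$$

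In both parts $r_n$ is computed with $k_n(a)$. The lower bound is local: it holds around each distribution well inside the model. The distribution fitted in (i) depends neither on $g$ nor on $\delta$, although the probability bound applies to one pair $(g,\delta)$ at a time.

The theorem also shows how far extrapolation can reach. By (5), $r_n\to0$ if and only if $w(T+\varepsilon\sqrt{k_n})\to0$ for every $\varepsilon>0$. That is, the quantiles with exceedance probability below $(k_n/n)e^{-\varepsilon\sqrt{k_n}}$ must carry a vanishing share of the risk measure.

Suppose that (3) holds only for $u\ge u_0$, as for the Fréchet and Burr distributions. Our upper bounds then remain valid provided $u_\delta$ and $T$ are at least $u_0+1$. Indeed, on the events used in the proofs only observations above $e^{\ell(u_0)}$ matter, so $\ell$ can be replaced on $[0,u_0]$ by an affine function with slope $\gamma$.

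### 3.3 Efficient estimation using clipped weights

Let $a=a_\rho$ and $\gamma_0\in(1/\Gamma,\Gamma]$, and put $\mathcal H_0=\{F\in\mathcal H(a):\gamma\le\gamma_0\}$. Fix $\alpha\in(0,1/2)$ and let $z_\alpha$ be the standard normal quantile of order $1-\alpha$. Following Huber (1968), we seek the smallest margin that is exceeded with probability at most $\alpha$ in each direction. With $\|\cdot\|$ the norm of $L^2(0,\infty)$, define

$$\omega_n(F)=\sup\Big\{\int_0^\infty w\theta\,du:\ \|\theta/s\|\le z_\alpha,\ |\theta-h|\le a\text{ for some }h\in\mathbb R\Big\}.\tag{7}$$

This is a modulus of continuity in the sense of Donoho (1994); see Drees (2001) for the tail index, and Armstrong and Kolesár (2018) for one-sided inference. Lemma 5 solves (7) explicitly. There are $h\ge0$ and $\lambda>0$ such that

$$v=\operatorname{median}\Big(w,\ \frac{h-a}{\lambda s^2},\ \frac{h+a}{\lambda s^2}\Big)\quad\text{satisfies}\quad\int_0^\infty v=\int_0^\infty w,\qquad\lambda\|vs\|=z_\alpha,\tag{8}$$

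and then $\omega_n=z_\alpha\|vs\|+\int_0^\infty|v-w|a$. The function $v$ gives the weights to put on the log-spacings. At low levels they equal $w$, as they do to first order for the PL estimator. At high levels they are clipped between two kernels of Hill type.

The estimator is built as follows.

1. Set aside $\lfloor n/\log n\rfloor$ observations. Compute their Hill estimator with the corresponding value of $k_n$, and project it on $[1/\Gamma,\gamma_0]$. Call the result $\gamma^\circ$.
2. Let $F^\circ$ be the Pareto distribution with index $\gamma^\circ$, and let $\nu^\circ,w^\circ$ be given by (2). On the remaining sample, solve (8) for $w^\circ$. Let $\pi$ be the signed measure with $\pi([u,\infty))=v(u)$.
3. On the remaining sample, with $k=k_n$, put
$$\log\widehat R^*=\log\widehat R_k+\int\ell_n\,d\pi-\int\widehat\ell_k\,d\nu^\circ.\tag{9}$$

**Theorem 2.** *Let $a=a_\rho$. Fix $g$ with $\int_0^1p^{-\gamma_1}dg(p)<\infty$ for some $\gamma_1>\gamma_0$. Assume that $\delta=\delta_n\to1$ and $u_\delta=o(\sqrt{k_n})$.*

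*(i) We have*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal H_0}\ \max_\pm\ \mathbb P_F\big(\pm\log(\widehat R^*/R)>\gamma\,\omega_n(F)\big)\le\alpha.$$
*The same holds with the observable margin $\gamma^\circ\omega_n(F^\circ)$.*

*(ii) For every $\varepsilon\in(0,1)$ and every sequence of positive estimators $\widehat R$,*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal H_0}\ \max_\pm\ \mathbb P_F\big(\pm\log(\widehat R/R)>(1-\varepsilon)\gamma\,\omega_n(F)\big)>\alpha.$$

In particular, $\widehat R^*\exp(\gamma^\circ\omega_n(F^\circ))$ is an upper confidence bound of asymptotic level $1-\alpha$, uniformly over $\mathcal H_0$. The theorem covers intermediate levels and levels beyond the sample, whether or not the PL estimator has a finite asymptotic variance. By Theorem 1(ii), the condition $u_\delta=o(\sqrt{k_n})$ is necessary for uniform consistency.

### 3.4 Estimation with an unknown second-order parameter

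The envelope is rarely known, and many threshold selection rules have been proposed (see Belzile and Davison, 2026). Without the envelope, we no longer know how much to lighten the tail. We therefore measure errors by

$$r^+(k,z)=z\sigma+\int(e^{z\tau y}-1)\,d\nu,\qquad z>0.\tag{10}$$

Always $r^+(k_n,z)\ge zr_n$. The two are asymptotically equivalent in the setting of Theorem 2, provided $1\le z\le\log n$ and $zu_\delta=o(\sqrt{k_n})$; this follows as in Lemma 4(i).

Our first procedure intersects confidence intervals, following Lepski (1990) and Goldenshluger and Nemirovski (1997). Fix $x\ge1$. For $k=2^j$, $j\ge1$, put $x_k=x+2\log(j+1)$ and $z_k=K\sqrt{x_k}$. Let $\mathcal K$ be the set of these $k$ with $4z_k^2\le k\le n/e$. Let $\widehat r^+$ be (10) computed from $\widehat\ell_k$ instead of $\ell$, and set

$$I_k=\big\{b\ge0:|b-\widehat R_k|\le6\widehat R_k\,\widehat r^+(k,2z_k)\big\},$$

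with $I_k=[0,\infty)$ if $\widehat R_k=\infty$. Intersect the $I_k$, $k\in\mathcal K$, in increasing order of $k$. Let $\widehat R^{\rm ad}$ be any measurably chosen point of the last nonempty intersection.

**Proposition 1.** *There are $K,C$, depending only on $\Gamma$, such that for every envelope $a$, every $F\in\mathcal H(a)$ and all $g,\delta$ with $R<\infty$, with probability at least $1-e^{-x}$,*
$$|\widehat R^{\rm ad}/R-1|\le\min\big\{r^+(k,C\sqrt{x_k}):\ k\in\mathcal K,\ a(\log(n/k))\le\sqrt{x_k/k}\big\}.$$

This procedure depends on the risk measure. El Methni and Stupfler (2017) instead choose a single threshold from the Hill plot. It is natural to ask whether a single fitted distribution can serve all risk measures, as it does in Theorem 1. This is an adaptive version of the plug-in property of Bickel and Ritov (2003).

Fix $A>0$ and $\rho_1<\rho_2<0$. We say that a family of estimators $(\widehat R_{g,\delta})$ has *price* $z$ if

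$$\mathbb P_F\big(|\widehat R_{g,\delta}/R-1|>r^+(k_n(a_\rho),z)\big)\le1/100\tag{11}$$

for all $\rho\in[\rho_1,\rho_2]$, all $F\in\mathcal H(a_\rho)$ and all $g,\delta$ with $R<\infty$. It is a *plug-in family* if $\widehat R_{g,\delta}=R_{g,\delta}(\widehat F)$ for a distribution $\widehat F$ fitted without reference to $g$ or $\delta$.

**Theorem 3.** *For $n$ large enough, and up to constants depending only on $\Gamma,A,\rho_1,\rho_2$:*

*(i) the smallest price of a family of estimators is of order $(\log\log n)^{1/2}$;*

*(ii) the smallest price of a plug-in family is of order $(\log n)^{1/4}$.*

*Both lower bounds remain true if (11) is required only for concave $g$.*

The exponent $1/4$ comes from goodness-of-fit testing (Ingster and Suslina, 2003). The data span about $\log n$ scales of return periods. Departures from the Pareto model of $(\log n)^{-1/4}$ standard errors at every scale cannot be reliably detected when their signs are unknown. A risk measure whose weights follow those signs adds them up.

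## 4 Examples

Take $a=a_\rho$, and write $k=k_n$ and $l=n(1-\delta)$. For the VaR, $w$ is the indicator of $[0,u_\delta]$. Hence $r_n\asymp l^{-1/2}$ if $l\ge k$, and $r_n\asymp\min\{1,\log(ek/l)/\sqrt k\}$ otherwise.

Next let $g(p)=p^\beta$ with $\gamma<\beta\le1$. This is the Proportional Hazard transform, or the TVaR if $\beta=1$. Put $\kappa=\beta-\gamma$. Since $\ell(u)-\gamma u$ has bounded oscillation, $w(u)\asymp e^{-\kappa(u-u_\delta)_+}$ uniformly in $\kappa$. Formula (5) gives

$$r_n\asymp\begin{cases}\min\Big\{1,\dfrac{\log(k/l)+1/\kappa}{\sqrt k}\Big\}&\text{if }l\le k,\\[3mm]\dfrac1{\sqrt l}\Big(1+\displaystyle\int_1^{l/k}t^{-2\kappa}dt\Big)^{1/2}+\Big(\dfrac kl\Big)^\kappa\min\Big\{1,\dfrac1{\kappa\sqrt k}\Big\}&\text{if }l>k.\end{cases}$$

Suppose that $l>k$. There are then four regimes.

* For fixed $\kappa>1/2$, the usual rate $l^{-1/2}$ is optimal.
* For $\kappa=1/2$, the optimal rate is $(\log(el/k)/l)^{1/2}$.
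* For fixed $\kappa<1/2$, it is $l^{-\kappa}k^{\kappa-1/2}$. The largest observation alone contributes a random term of relative order $l^{-\kappa}$ to the PL estimator, which is larger by a power of $n$.
* If $\kappa=\kappa_n\to0$, then $r_n\to0$ if and only if $\kappa\sqrt k\to\infty$. The sample size needed near the boundary therefore grows like $\kappa^{-2-1/|\rho|}$.

Theorem 1 also applies on the boundary itself. Let $\ell(u)=u-2\log(1+u/u_0)$ with $u_0$ large, and let $a(u)=2/(c_0(u+u_0))$. Then $\gamma=1$ but the TVaR is finite. At a fixed level, $k_n\asymp(\log n)^2$ and $w(u)\asymp1/u$ for large $u$, so the optimal rate is $1/\log n$.

## 5 Discussion

Under a von Mises condition, the difficulty of estimating an extreme Wang DRM is determined by the function $w$. The integrability conditions used so far mark changes of regime in the single formula (5). Consistent estimation does not require them.

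The results have several limits. The estimator $\widetilde R$ deliberately understates the far tail, so a capital requirement should rest on an upper confidence bound instead; Gösgens *et al.* (2026) study the opposite, conservative shift of the Hill estimator. The constants in Theorems 1 and 3 have not been calibrated for small samples. Theorem 2 is exact for the larger of the two one-sided error probabilities, and makes no claim for other losses. The least favourable distortions in Theorem 3 depend on $n$, and a given distortion may cost less. Dependent data and light tails are not treated.

## Appendix

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They depend only on $\Gamma$ in Theorem 1, Proposition 1 and Lemmas 1–3. Elsewhere they may also depend on the quantities fixed in the statement. Since $r^+(k,\cdot)$ is convex and vanishes at 0, we have $Cr^+(k,z)\le r^+(k,Cz)$ for $C\ge1$.

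By Rényi's representation, we may write $X_{n-i+1,n}=\exp\ell(E_i)$ with $E_i=\sum_{j=i}^n\xi_j/j$, where the $\xi_j$ are independent standard exponential variables. For $u\ge1$ put

$$Z(u)=E_{\lfloor ne^{-u}\rfloor+1}-u,\qquad S(u)=\sum_{ne^{-u}<i\le n}\frac{\xi_i-1}i,$$
$$D(u)=\ell_n(u)-\ell(u)=\ell(u+Z(u))-\ell(u).$$

We also write $\phi(t)=e^t-1-t$.

### Proofs of the main results

**Proof of Theorem 1.** (i) Work on the event of Lemma 2(ii) with $t=T$ and $\chi=\nu$. Since $a(T)\le\tau$, we can choose $K$ so that $|\widehat\gamma_k-\ell'|\le K\sqrt x\,\tau$ almost everywhere on $(T,\infty)$. If $k\ge Cx$, the lightened slope is positive and $|D|\le1$ on $[1,T]$. The fitted log-quantile function then equals $\ell(u)+D(u\wedge T)-b(u)$, where $0\le b\le2K\sqrt x\,\tau y$. Therefore

$$|\widetilde R/R-1|\le\Big|\int D(u\wedge T)\,d\nu\Big|+\int D(u\wedge T)^2d\nu+e\int\min(1,b)\,d\nu\lesssim\sqrt x\,r_n(F).$$

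(ii) Take $F_1$ and $G=1-R_{g,\delta}(F_1)/R$ from Lemma 3. No number is within relative distance less than $G/2$ of both risk measures. By Pinsker's inequality, the total variation distance between the two laws of the sample is at most $1/4$. So under one of them the relative error is at least $G/2$ with probability at least $3/8$. Finally, $r_n(F)\lesssim G$, and $r_n(F_1)\le\min\{2,r_n(F)/(1-G)\}\lesssim G$. ∎

**Proof of Theorem 2.** (i) Take an arbitrary sequence $F=F_n\in\mathcal H_0$ and put $r=r_n(F)$. For fixed $w$ and $n'\le n$, (7) gives $\omega_n\le\omega_{n'}\le(n/n')^{1/2}\omega_n$. Setting aside the pilot sample is thus harmless, and we keep writing $n$ for the size of the main sample.

By Lemma 2, $|\gamma^\circ-\gamma|\le n^{-c}$ with probability tending to 1. We condition on a pilot sample with this property. As $\int_{u_\delta}^\infty a\to0$, Lemma 4(ii) applies to $F$ and $F^\circ$. Let $v,\theta,\lambda,T_0$ be given by Lemma 5 for $F^\circ$. The measures $\pi$ and $\nu^\circ$ have total mass 1 and $\int v=\int w^\circ$. Hence $\int\ell\,d(\pi-\nu^\circ)=\gamma\int(v-w^\circ)\eta$, and (9) becomes

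$$\log\frac{\widehat R^*}R=A_1+A_2+\gamma\int S\,d\pi+\gamma\int_0^\infty(v-w^\circ)\eta\,du,\tag{12}$$

where, with $\Delta=\widehat\ell_k-\ell$,

$$A_1=\log(\widehat R_k/R)-\int\Delta\,d\nu^\circ,\qquad A_2=\int(D-\gamma S)\,d\pi.$$

*The term $A_1$.* Lemma 2 gives $\Delta(u)=D(u\wedge T)+b(u)$ with $|b|\le O_{\mathbb P}(\tau)y$. By convexity, $\phi(\Delta)\le\phi(2D(u\wedge T))+\phi(2|b|)$. Lemmas 2 and 4(i) then give $\int\phi(\Delta)d\nu=o_{\mathbb P}(r)$ and $\int\Delta\,d\nu=O_{\mathbb P}(r)$. Since $r\to0$, it follows that $\log(\widehat R_k/R)=\int\Delta\,d\nu+o_{\mathbb P}(r)$.

On $[u_\delta,\bar u]$ we have $\nu^\circ-\nu=o(1)\chi$ with $\chi$ deterministic and $|\chi|\le\nu$. By Lemma 2(ii), this range contributes $o_{\mathbb P}(r)$ to $\int\Delta\,d(\nu^\circ-\nu)$. By Lemma 4(i), the range $(\bar u,\infty)$ contributes $O_{\mathbb P}(n^{-2})$. Thus $A_1=o_{\mathbb P}(r)$.

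*The term $A_2$.* Work on the event $\sup_{[1,T]}|Z|\le1$, whose probability tends to 1. On $[0,T_0)$, the measure $\pi$ equals $\nu^\circ$, which is carried by $[u_\delta,\infty)$. By Lemmas 2(i) and 1, the expected absolute contribution of this range is at most a constant times

$$r\Big\{\Big(\sum_{j\ge u_\delta-2}a(j)^2\Big)^{1/2}+\tau\Big\}=o(r).$$

For $u\ge T_0$, both $u$ and $u+Z(u)$ are at least $T_0-1$, and $a(T_0-1)\lesssim\tau$. Hence $|D-\gamma S|\lesssim\tau|Z|+\min(s^2,s)$ there. We have $\mathbb E|Z|\lesssim s$ and $|\pi|([t,\infty))\lesssim r\tau/s(t)^2$. Summing over unit intervals bounds the expected contribution of this range by $Cr\tau\log n=o(r)$. Thus $A_2=o_{\mathbb P}(r)$.

*The main term.* Put $f(t)=\theta(\log(n/t))/\lambda$ for $0<t\le n$. Then

$$\int S\,d\pi=\sum_{i=1}^nf(i-)(\xi_i-1),\qquad\int_0^nf^2=\|vs\|^2\asymp r^2.$$

By Lemma 5, $0\le f\lesssim r\tau$, and the variation of $f$ on $[1,n]$ is $O(r\tau\log n)$. Hence $\sum_if(i-)^2=\|vs\|^2+O(r^2\tau^2\log n)$. Lindeberg's theorem shows that $\int S\,d\pi/\|vs\|$ converges in distribution to $\mathcal N(0,1)$.

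The last term of (12) is at most $\gamma\int|v-w^\circ|a$ in absolute value. By Lemmas 4(ii) and 5, both margins in the statement equal $\gamma z_\alpha\|vs\|+\gamma\int|v-w^\circ|a+o(r)$. This proves (i).

(ii) Let $F_0$ be a Pareto distribution with index $\gamma\in(1/\Gamma,\gamma_0)$, and let $\theta,h$ be given by Lemma 5 for $F_0$. Put $t=1-\varepsilon/2$, $\omega=\omega_n(F_0)$ and $\Theta(u)=\int_0^u\theta$. Then $0\le\Theta\lesssim\tau(1+y)$. Define $F_\pm$ by

$$\ell_\pm(u)=\gamma(u\pm t\Theta(u)).$$

Their indices are $\gamma_\pm=\gamma(1\pm th)$, and their remainders are $\pm t(\theta-h)/(1\pm th)$. Since $h\to0$, both belong to $\mathcal H_0$ for large $n$.

We have $\int\Theta\,d\nu=\omega$, and $\Theta\to0$ uniformly on $[0,\bar u]$. Lemma 4 therefore gives

$$\log\frac{R_{g,\delta}(F_\pm)}{R_{g,\delta}(F_0)}\sim\pm t\gamma\omega,\qquad\gamma_\pm\omega_n(F_\pm)\sim\gamma\omega.$$

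For large $n$, the two log-risks thus differ by more than the sum of the two margins in (ii). Every estimate is then too large for $F_-$ or too small for $F_+$. The two error probabilities sum to at least $\mathbb E_{F_+}\min(1,e^{-L_n})$, where $L_n$ is the log-likelihood ratio of the sample for $F_+$ against $F_-$.

Let $\psi=\ell_-^{-1}\circ\ell_+$. Then $\psi(u)-u=t(\Theta(u)+\Theta(\psi(u)))$, so $0\le\psi(u)-u\lesssim\tau(1+y(u))$. Moreover,

$$\vartheta:=\psi'-1=\frac{t(\theta+\theta\circ\psi)}{1-t\,\theta\circ\psi}.$$

On $[T,\infty)$ we have $\theta^2/s^2\lesssim e^{-y}$. A change of variable then gives

$$\|\theta\circ\psi/s\|^2\le\int_0^\infty\frac{\theta^2}{s^2}e^{C\tau(1+y)}du=z_\alpha^2+o(1).$$

So $B_n=\|\vartheta/s\|$ lies between $tz_\alpha$ and $2tz_\alpha+o(1)$. Pass to a subsequence along which $B_n\to B$.

Under $F_+$, the variable $L_n$ is a sum of $n$ independent copies of $\int_0^E\vartheta-\log(1+\vartheta(E))$, with $E$ standard exponential. Integration by parts shows that $\int_0^E\vartheta-\vartheta(E)$ is centred, with variance $\mathbb E\vartheta(E)^2=B_n^2/n$. As $\sup\vartheta\to0$, we get $\mathbb EL_n\to B^2/2$ and $\operatorname{Var}L_n\to B^2$. Each summand is bounded by $C\tau(1+y(E))$ and $n\tau^2\mathbb P(E>T)=1$, so Lindeberg's condition holds. With $\Phi$ the standard normal distribution function, we conclude that

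$$\mathbb E_{F_+}\min(1,e^{-L_n})\to2\Phi(-B/2)\ge2\Phi(-tz_\alpha)>2\alpha.\qquad∎$$

**Proof of Proposition 1.** We begin with a comparison. Suppose that $|\ell_1-\ell_2|\le z\tau(1+y)$ on $[1,\infty)$, where $z\tau\le1$, and let $z'\tau\le1$. Index the associated quantities by 1 and 2, and put $M(z)=\int(e^{z\tau y}-1)d\nu_2$. Then $R_1w_1\le eR_2(w_2+M(z))$, so $R_1\sigma_1\le eR_2(\sigma_2+\tau M(z))$. Also $R_1\int(e^{z'\tau y}-1)d\nu_1\le eR_2M(z+z')$. Adding these bounds gives

$$R_1\,r_1^+(k,z')\le6R_2\,r_2^+(k,z+z').\tag{13}$$

Call $k\in\mathcal K$ admissible if $a(\log(n/k))\le\sqrt{x_k/k}$. Since $x_k/k$ is nonincreasing, the admissible values form an initial segment of $\mathcal K$. Apply Lemma 2(ii) to each of them, with $x_k$ in place of $x$. The failure probabilities sum to at most $e^{-x}$. For $K$ large enough, the argument for Theorem 1(i) gives, for every admissible $k$,

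$$|\widehat\ell_k-\ell|\le z_k\tau(1+y),\qquad|\widehat R_k-R|\le R\,r^+(k,z_k).$$

If $\widehat R_k<\infty$, two applications of (13) yield

$$R\,r^+(k,z_k)\le6\widehat R_k\,\widehat r^+(k,2z_k)\le36R\,r^+(k,3z_k).$$

Thus $I_k$ contains $R$ and has length at most $72R\,r^+(k,3z_k)$. Both facts are trivial if $\widehat R_k=\infty$, since then $r^+(k,z_k)=\infty$. The last nonempty intersection is therefore contained in every admissible $I_k$, and the result follows. ∎

**Proof of Theorem 3.** Write $m=\log n$ and $T(\rho)=\log(n/k_n(a_\rho))$. Then $T(\rho)=m/(1+2|\rho|)+O(1)$, uniformly on $[\rho_1,\rho_2]$.

*Upper bound in (i).* Use Proposition 1 with $x=\log100$, and take the dyadic $k$ in $(k_n/2,k_n]$. It is admissible and $x_k\lesssim\log m$. By Lemma 1, $r^+(k,z)\le r^+(k_n,Cz)$.

*Lower bound in (i).* Put $\varepsilon=1/\log m$ and $N=\lceil\varepsilon n\rceil$. Let $F_0$ be Pareto with index $1/2$, and take $g(p)=p^{1-\varepsilon}$ and $\delta=1-1/e$. Then $w(u)=e^{-(1/2-\varepsilon)(u-1)}$ for $u\ge1$.

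Set $B_\rho=e^{\varepsilon T(\rho)}/\sqrt{\varepsilon n}$. Direct integration gives $r_n(F_0)\asymp B_\rho$, and $r^+(k_n(a_\rho),z)\asymp zB_\rho$ for $z\le m$. Replacing $n$ by $N$ changes $T(\rho)$ by $O(\log(1/\varepsilon))$, so $r_N(F_0)\asymp B_\rho/\sqrt\varepsilon$.

Lemma 3, applied with sample size $N$, provides $F_\rho\in\mathcal H(a_\rho)$ with relative gap $G_\rho\asymp B_\rho/\sqrt\varepsilon\to0$ and with $n\,\mathrm{KL}(F_\rho,F_0)\le(\log m)/8$. Its measure $\nu$ is at most twice that of $F_0$. So if $z\le c\sqrt{\log m}$ with $c$ small, the tolerance in (11) at $F_\rho$ is at most $G_\rho/4$. Under $F_\rho$, the event

$$3G_\rho/4\le1-\widehat R_{g,\delta}/R_{g,\delta}(F_0)\le5G_\rho/4$$

then has probability at least $0.99$.

Choose $M\asymp\varepsilon m$ values of $\rho$ whose $T(\rho)$ are at least $C/\varepsilon$ apart. For $C$ large, consecutive gaps differ by a factor at least 2, so the $M$ events are disjoint. By Fano's inequality (Tsybakov, 2009, Section 2.7), their average probability is at most $((\log m)/8+\log2)/\log M$. This tends to $1/8$, a contradiction.

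*Lower bound in (ii).* Suppose that a plug-in family has price $z\le m$. Let $J=\{j_0,\dots,j_1-1\}$ be the set of integers in the middle third of $[T(\rho_1),T(\rho_2)]$, so that $|J|\asymp m$. Put $\Lambda(x)=\min(x,1-x)$ and $t=cm^{-1/4}$.

Let $F_0$ be the law of $e^{Y/4}$ with $Y$ standard exponential. For $\epsilon\in\{-1,1\}^J$, define $F_\epsilon$ by changing the survival function of $Y$ on each interval $[j,j+1]$, $j\in J$, to

$$e^{-x}+t\epsilon_js(j)e^{-j}\Lambda(x-j).$$

The values at integers are unchanged, and the hazard rate on $[j,j+1]$ is $1+O(s(j))$. Since $s(j)=o(a_{\rho_2}(j+1))$ uniformly on $J$, we have $F_\epsilon\in\mathcal H(a_{\rho_2})$.

The densities satisfy $\int f_\epsilon f_{\epsilon'}/f_0=1+(e-1)t^2n^{-1}\sum_j\epsilon_j\epsilon_j'$. Let $\overline{\mathbb P}$ be the law of the sample when $\epsilon$ is uniformly distributed. Its chi-square divergence from $\mathbb P_{F_0}$ is at most $\exp((e-1)^2t^4|J|/2)-1$. For $c$ small, their total variation distance is at most $1/10$.

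We next choose the distortions. Let $\mu_\epsilon$ have density $e^{-u/4}\varpi_\epsilon(u)$ on $[j_0,\infty)$, where

$$\varpi_\epsilon(u)=\frac{1+\epsilon_j\Lambda(u-j)/8}{s(u)}\ \text{ on }[j,j+1],\ j\in J,\qquad\varpi_\epsilon(u)=\frac{e^{-3(u-j_1)/4}}{s(j_1)}\ \text{ for }u>j_1.$$

This density times $e^u$ is nondecreasing. After normalisation, $\mu_\epsilon$ therefore comes from a concave distortion at level $1-e^{-j_0}$. Normalisation does not affect relative errors, so we work with $R_\epsilon(F)=\int e^\ell d\mu_\epsilon$.

Under both $F_0$ and $F_\epsilon$, we have $R_\epsilon\asymp1/s(j_0)$ and $w(u)\lesssim\min(1,s(j_0)/s(u))$. Hence the absolute error allowed by (11) is at most $Cz\sqrt m$ at $(F_\epsilon,\rho_2)$. At $(F_0,\rho_1)$ it is at most $Czm\,s(T(\rho_1))/s(j_0)\le n^{-c'}$, for some $c'>0$.

On $[j,j+1]$, inverting the survival function gives

$$e^{\ell_\epsilon(u)-u/4}-1=\tfrac t4\epsilon_js(j)e^{u-j}\Lambda(u-j)+O(s(j)^2).$$

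Consequently, for some absolute constants $c_1,c_2>0$,

$$R_\epsilon(F_\epsilon)-R_\epsilon(F_0)=t\Big(c_1\sum_j\epsilon_j+c_2|J|\Big)+o(1).\tag{14}$$

Since the family is plug-in, $R_\epsilon(\widehat F)-R_\epsilon(F_0)=V_0+\sum_j\epsilon_jV_j$ for statistics $V_0$ and $V_j$ that do not depend on $\epsilon$. Apply (11) at $F_0$ to both $\mu_\epsilon$ and $\mu_{-\epsilon}$. For each $\epsilon$, with probability at least $0.98$,

$$|V_0|\le n^{-c'}\quad\text{and}\quad\Big|\sum_j\epsilon_jV_j\Big|\le n^{-c'}.\tag{15}$$

Let $\mathcal B$ be the event that $|V_0|>n^{-c'}$ or $(\sum_jV_j^2)^{1/2}>2n^{-c'}$. For a sample in $\mathcal B$, the Paley–Zygmund inequality shows that (15) fails for at least a fraction $3/16$ of the sign vectors. Averaging over $\epsilon$ gives $\mathbb P_{F_0}(\mathcal B)\le0.02\times16/3$. Hence $\overline{\mathbb P}(\mathcal B)<1/4$.

Outside $\mathcal B$, and for $n$ large, $|R_\epsilon(\widehat F)-R_\epsilon(F_0)|\le1$ for all $\epsilon$. Under the joint law of $\epsilon$ and the sample, with probability at least $1/4$ the sample is outside $\mathcal B$ and $\sum_j\epsilon_j\ge0$. In that case (14) gives $|R_\epsilon(\widehat F)-R_\epsilon(F_\epsilon)|\gtrsim tm$. So (11) forces $z\sqrt m\gtrsim tm$, that is, $z\gtrsim m^{1/4}$.

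*Upper bound in (ii).* We first define the fit. Put $T_-=\lfloor T(\rho_1)\rfloor$ and $T_+=\lfloor T(\rho_2)\rfloor+1$. Let $L$ be the least integer with $2^L\ge m^4$. Consider the dyadic intervals $I=[u,u+2^{-l}]\subset[T_-,T_+]$ with $0\le l\le L$. The increment of $S$ over $I$ has a known standard deviation, of order $2^{-l/2}s(u)$. Write $f[I]$ for the increment of a function $f$ over $I$, divided by this standard deviation.

Let $\widehat\gamma$ be the Hill estimator with $k=k_n(a_{\rho_2})$, and let $\ell_{n,b}(u)=\ell_n(u)-bu$. Consider a pair $(t,b)$ with $t$ an integer in $[T_-,T_+)$ and $b\in[1/\Gamma,\Gamma]$. We accept it if the following two conditions hold.

* For every $l\le L$, the sum $Q_l$ of $\ell_{n,b}[I]^2-\widehat\gamma^2$ over the intervals $I\subset[t,T_+]$ of length $2^{-l}$ is at most $K_2\sqrt m\,2^{3l/4}$.
* On each $I=[u,u+2^{-L}]\subset[t,T_+]$, the oscillation of $\ell_{n,b}$ is at most $s(u)/m$.

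Let $(\widehat t,\widehat b)$ be the accepted pair with the smallest $t$, and then the smallest $b$. If no pair is accepted, choose one arbitrarily. The fit is

$$\widehat\ell(u)=\ell_n(u\wedge\widehat t\,)+\widehat b\,(u-\widehat t\,)_+.$$

Now let $F\in\mathcal H(a_\rho)$, $k=k_n(a_\rho)$ and $T=T(\rho)$. On $[T_--1,T_+]$, both $a_\rho$ and $s$ are at most $n^{-c}$. Use Lemma 2, and (19) with Doob's inequality, for moments of order $m$. With probability tending to 1, the following three bounds hold:

* $|\widehat\gamma-\gamma|\le n^{-c}$;
* $|D-\gamma S|\le n^{-c}s$ on $[T_-,T_+]$;
* on every interval $I$ of level $L$, the oscillation of $D$ is $O(s(u)m^{-3/2})$.

For given $t$ and $l$, form the vectors $\zeta=(S[I])_I$ and $d=((\ell-b\,\mathrm{id})[I])_I$, indexed by the intervals in $Q_l$, and write $|\cdot|$ for the Euclidean norm. The coordinates of $\zeta$ are independent and standardised, and every unit linear combination of them has fourth moment at most 9. As $b$ varies, $d$ stays in a deterministic subspace of dimension at most 2. Let $\Pi$ be the orthogonal projection on that subspace, and put $B_l=K_1\sqrt m\,2^{3l/4}$. For $K_1$ large, with probability at least $0.995$,

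$$\Big|\sum_I(\zeta_I^2-1)\Big|\le B_l\quad\text{and}\quad|\Pi\zeta|^2\le B_l\qquad\text{for all }t,l.$$

Indeed, at level $l$ the first bound fails for some $t$ with probability at most $CK_1^{-2}2^{-l/2}$, by Kolmogorov's maximal inequality. The second fails for some $t$ with probability at most $Cm/B_l^2$, by Markov's inequality and a union bound. Both are summable over $l$.

The number of intervals is at most a power of $m$, so the errors of order $n^{-c}$ are negligible. Expanding the squares and using $|\langle\zeta,d\rangle|\le B_l^{1/2}|d|$, we obtain

$$|d|^2/4-CB_l\le Q_l\le3|d|^2+CB_l\qquad\text{for all }t,b,l.\tag{16}$$

On $[\lfloor T\rfloor,\infty)$ we have $|\ell'-\gamma|\lesssim\tau$. For the pair $(\lfloor T\rfloor,\gamma)$, this gives $|d|^2\lesssim\sum_{j\ge\lfloor T\rfloor}\tau^2/s(j)^2\lesssim1$, and the oscillation condition holds. That pair is therefore accepted if $K_2$ is large, so $\widehat t\le\lfloor T\rfloor$. By (16), the selected pair satisfies $|d|\lesssim m^{1/4}2^{3l/8}$ at each level $l$.

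Put $f(u)=\ell(\widehat t\,)+\widehat b(u-\widehat t\,)-\ell(u)$ for $u\ge\widehat t$, and $f(u)=0$ otherwise. Then $\widehat\ell(u)-\ell(u)=D(u\wedge\widehat t\,)+f(u)$. Let $o_j$ be the oscillation of $f$ on $[j,j+1]$, divided by $s(j)$. Expanding a point of $[j,j+1]$ in base 2 gives, for $\widehat t\le j<T_+$,

$$o_j\lesssim\frac1m+\sum_{l\le L}2^{-l/2}\max_{I\subset[j,j+1],\,|I|=2^{-l}}|d_I|.$$

Hence $(\sum_{j<T_+}o_j^2)^{1/2}\lesssim1+m^{1/4}\sum_l2^{-l/8}\lesssim m^{1/4}$. We also have $\sup_{[j,j+1]}|f|/s(j)\le\sum_{i\le j}e^{(i-j)/2}o_i$. Young's convolution inequality then gives

$$\sum_{j<T_+}\sup_{[j,j+1]}f^2/s(j)^2\lesssim\sqrt m.\tag{17}$$

By (17) and Lemma 1, $\int|f(u\wedge T)|\,d\nu\lesssim m^{1/4}\sigma$. The term $j=\lfloor T\rfloor$ of (17) shows that $|\widehat b-\gamma|\lesssim m^{1/4}\tau$. Hence $|f(u)-f(u\wedge T)|\lesssim m^{1/4}\tau y(u)$ for all $u$.

Finally, apply Lemma 2(ii) with $x=2\log m$ to each integer $t\le T$. With probability $1-O(1/m)$, we get $|\int(e^{D(u\wedge\widehat t\,)}-1)d\nu|\lesssim\sqrt{\log m}\,\sigma$. As $|D|$ and $|f|$ are at most 1 on $[1,T]$, these three bounds give

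$$\Big|\int e^{\widehat\ell-\ell}d\nu-1\Big|\le r^+(k,Cm^{1/4}).$$

For large $n$ the total failure probability is below $1/100$, uniformly in $\rho,F,g,\delta$. ∎

### Preliminary results and their proofs

The first lemma uses only the monotonicity of $w$. It is the reason why no regularity of $g$ is needed.

**Lemma 1.** *We have $n^{-1/2}\le\sigma\le\tau$, and $ws\le\sqrt2\,\sigma$ on $[0,T]$. Moving $T$ by a bounded amount within $[1,\infty)$ changes $\sigma$ by a bounded factor. For $t\in[1,T]$ and $f\ge0$,*

$$\int f(u\wedge t)\,d\nu\le\sqrt2\,\sigma\Big(\sum_{1\le j\le t}\ \sup_{[j,j+1)\cap[1,t]}\frac{f^2}{s(j)^2}\Big)^{1/2}.\tag{18}$$

**Proof of Lemma 1.** The bounds on $\sigma$ hold because $w\le1$, with equality on $[0,1]$. For $u\ge1$, monotonicity gives $w(u)^2s(u)^2\le2\int_{u-1}^uw^2s^2$. This proves the bound on $ws$. The statement on moving $T$ follows, since $\int_T^{T+C}w^2s^2\le e^Cw(T)^2s(T)^2$. The same inequality gives $\sum_{1\le j\le T}w(j)^2s(j)^2\le2\sigma^2$. The left side of (18) is at most $\sum_jw(j)\sup_{[j,j+1)\cap[1,t]}f$, and the Cauchy–Schwarz inequality concludes. ∎

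The second lemma controls the empirical quantile function.

**Lemma 2.** *Let $F\in\mathcal H(a)$.*

*(i) For $u\ge1$, we have $|Z-S|\le2\min(s^2,s)$ and $\mathbb E|Z|\lesssim s$. If $p\ge2$ and $ps(u)^2\le1$, the $L^p$ norm of $\sup_{[1,u]}|Z|$ is at most $C\sqrt p\,s(u)$. If $|Z(u)|\le1$, then*
$$|D(u)-\gamma S(u)|\lesssim a(u-1)|Z(u)|+s(u)^2.$$

*(ii) Let $x\ge1$, $Cx\le k\le n/e$ and $t\in[1,T]$. Let $\chi$ be a deterministic signed measure with $|\chi|\le\nu$. With probability at least $1-e^{-x}$,*
$$\sup_{[1,T]}(|Z|+|D|)\lesssim\sqrt x\,\tau,\qquad|\widehat\gamma_k-\gamma|\lesssim\sqrt x\,\tau+a(T),$$
$$\Big|\int D(u\wedge t)\,d\chi\Big|\lesssim\sqrt x\,\sigma,\qquad\int D(u\wedge t)^2d\nu\lesssim x\tau\sigma.$$

**Proof of Lemma 2.** We use the moment form of Bernstein's inequality (Boucheron *et al.*, 2013, Section 2.4): for $p\ge2$ and real $c_i$,

$$\Big\|\sum_ic_i(\xi_i-1)\Big\|_{L^p}\lesssim\Big(p\sum_ic_i^2\Big)^{1/2}+p\max_i|c_i|.\tag{19}$$

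(i) Let $i=\lfloor ne^{-u}\rfloor+1$. The difference $Z(u)-S(u)$ equals $\mathbb EE_i-u$. If $u\le\log n$, both $u$ and $\mathbb EE_i$ lie in $[\log(n/i),\log(n/(i-1))]$. This interval has length at most $1/(i-1)\le2s(u)^2$. If $u>\log n$, then $|\mathbb EE_1-u|\le\max(1,u-\log n)\le2s(u)$.

The coefficients of $S(u)$ are at most $s(u)^2$, and their squares sum to at most $2s(u)^2$. As $S$ is a martingale in $u$, the moment bounds follow from (19) and Doob's inequality. The last claim follows from $D=\gamma Z+\gamma\int_u^{u+Z}\eta$.

(ii) Put $p=2x$. By Markov's inequality, a variable exceeds $e^2$ times its $L^p$ norm with probability at most $e^{-4x}$. It is thus enough to bound five such norms.

The first is that of $\sup_{[1,T]}|Z|$, given by (i). Together with $|D|\lesssim|Z|$, it proves the first inequality. It also gives $|Z|\le1$ on $[1,T]$ when $k\ge Cx$.

The second is that of $\bar\xi-1$, where $\bar\xi=k^{-1}\sum_{i\le k}\xi_i=k^{-1}\sum_{i\le k}(E_i-E_{k+1})$. By (19) it is $O(\sqrt p\,\tau)$. The bound on the Hill estimator follows, because (3) gives

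$$|\widehat\gamma_k-\gamma\bar\xi|\le\gamma a(T)\bar\xi+\gamma(T-E_{k+1})_+\quad\text{and}\quad E_{k+1}=T+Z(T).$$

The third is that of $\int S(u\wedge t)\,d\chi=\sum_{i>k}c_i(\xi_i-1)$, where $|c_i|\le w(\log(n/i))/i$. Lemma 1 gives $\max|c_i|\le\sqrt2\,\sigma\tau$. By monotonicity of $w$,

$$\sum_ic_i^2\le4\int_k^n\frac{w(\log(n/b))^2}{b^2}\,db+n^{-2}\le5\sigma^2.$$

By (19), this norm is $O(\sqrt p\,\sigma)$.

For the last two, (18) gives $\int a(u\wedge t-1)s(u\wedge t)\,d\nu\lesssim\sigma$, because $\sum_{j\ge0}a(j)^2\le\Gamma+1$. It also gives $\int s(u\wedge t)^2d\nu\lesssim\tau\sigma$. By Minkowski's inequality and (i),

$$\Big\|\int a(u\wedge t-1)|Z(u\wedge t)|\,d\nu\Big\|_{L^p}\lesssim\sqrt p\,\sigma,\qquad\Big\|\int Z(u\wedge t)^2d\nu\Big\|_{L^p}\lesssim p\tau\sigma.$$

The bound on $D-\gamma S$ in (i) now proves the third inequality, and $|D|\lesssim|Z|$ proves the fourth. ∎

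The third lemma constructs the least favourable alternative. We write KL for the Kullback–Leibler divergence.

**Lemma 3.** *Let $c_0=1/(30\Gamma^3)$, and let $F\in\mathcal H(c_0a)$ have $\gamma\ge2/\Gamma$ and $R<\infty$. There is $F_1\in\mathcal H(a)$ such that*

$$n\,\mathrm{KL}(F_1,F)\le1/8,\qquad G:=1-R_{g,\delta}(F_1)/R\asymp r_n(F),\qquad\nu_1\le\nu/(1-G),$$

*where $\nu_1$ is the measure (2) for $F_1$.*

**Proof of Lemma 3.** Let $k=k_n(a)$ and $t=1/30$. Put $T'=T-1$ if $k<\lfloor n/e\rfloor$, and $T'=0$ otherwise. In both cases $T-2\le T'\le T$. By maximality of $k$, we have $a\ge\tau/2$ on $[0,T')$. Define

$$\theta=\frac{tws^2}{2\sigma}\ \text{ on }[0,T'),\qquad\theta=t\tau\ \text{ on }[T',\infty),\qquad\Theta(u)=\int_0^u\theta.$$

By Lemma 1, $\theta\le ts$ on $[0,T')$ and $\theta\ge tws^2/(2\sigma)$ on $[0,T]$. In particular $\Theta(T)\le4t\tau<1$. Let $F_1$ have the continuous log-quantile function given by

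$$\ell_1(u)=\ell(u-\Theta(u))\ \text{ on }[0,T'],\qquad\ell_1'=(1-t\tau)\ell'\ \text{ on }(T',\infty).$$

Its index is $(1-t\tau)\gamma\ge1/\Gamma$. Its remainder $\eta_1$ equals $\eta$ on $(T',\infty)$. On $[0,T')$,

$$|\eta_1(u)|\le|\eta(u-\Theta(u))|+3t\tau\le(c_0\Gamma+6t)a(u)\le a(u).$$

Hence $F_1\in\mathcal H(a)$.

Let $\psi=\ell^{-1}\circ\ell_1$. On $[0,T')$ we have $\psi'=1-\theta$. For $u>T'$,

$$\psi'(u)=(1-t\tau)\frac{1+\eta(u)}{1+\eta(\psi(u))}.$$

Both $u$ and $\psi(u)$ are then at least $(T-3)_+$, and on that range $|\eta|\le c_0\Gamma^3a(T)\le t\tau$. So $|\psi'-1|\le3t\tau$ on $(T',\infty)$. The divergence of $F_1$ from $F$ is that of $\psi(E)$ from a standard exponential variable $E$. It equals $\mathbb E[\psi(E)-E-\log\psi'(E)]$. Integrating by parts,

$$n\,\mathrm{KL}(F_1,F)=\int_0^\infty\frac{\psi'-1-\log\psi'}{s^2}\le\int_0^\infty\frac{(\psi'-1)^2}{s^2}\le t^2\Big(\frac14+9e^2\Big)\le\frac18.$$

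Since $\gamma/2\le\ell'\le3\gamma/2$, we have $\ell-\ell_1\asymp\Theta$. Moreover $\Theta(u)=\Theta(u\wedge T)+t\tau y(u)$. Therefore

$$G=\int(1-e^{\ell_1-\ell})\,d\nu\asymp\int\min(1,\Theta)\,d\nu\asymp\int_0^Tw\theta\,du+\int\min(1,\tau y)\,d\nu.$$

The first integral on the right is at least $t\sigma/2$, and it is $O(\sigma)$ by Lemma 1. Thus $G\asymp r_n(F)$. The bound on $\nu_1$ follows from $\ell_1\le\ell$. ∎

The last two lemmas are set in the framework of Theorem 2. There $k=k_n$, the quantity $\tau$ decreases as a power of $n$, and $a(T)\asymp\tau$. We let $F=F_n$ be any sequence in $\mathcal H_0$ and write $r=r_n(F)$.

**Lemma 4.** *There is a constant $C_1$ such that, with $\bar u=u_\delta+C_1\log n$, the following holds.*

*(i) We have $\tau\bar u\to0$ and $r\sim\sigma+\tau\int y\,d\nu\to0$. For every fixed $C$,*
$$\int_{(\bar u,\infty)}e^{C\tau y}d\nu=O(n^{-2}),\qquad\int\phi(C\tau y)\,d\nu=o(r).$$

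*(ii) We have $\omega_n(F)\lesssim r$. Suppose that $F^\circ=F_n^\circ\in\mathcal H_0$ and that the oscillation of $\ell^\circ-\ell$ on $[u_\delta,\bar u]$ tends to 0. Then $|\nu^\circ-\nu|\le o(1)\nu$ on this interval, $r_n(F^\circ)\sim r$, and $\omega_n(F^\circ)=\omega_n(F)+o(r)$.*

**Proof of Lemma 4.** (i) For $u\ge u_\delta$ we have $\ell(u)-\ell(u_\delta)\le\gamma_0(u-u_\delta)+C$. Also $R\ge e^{\ell(u_\delta)}$. Hence

$$\int e^{(\gamma_1-\gamma_0)(u-u_\delta)}d\nu\lesssim\int_0^1p^{-\gamma_1}dg(p)<\infty.$$

As $\tau y(u)\le o(1)+\tau(u-u_\delta)$, Markov's inequality gives the bound on $(\bar u,\infty)$ if $C_1$ is large. The other claims follow, because $\tau y\le\tau\bar u\to0$ on $[0,\bar u]$ and $r\ge n^{-1/2}$.

(ii) Let $(\theta,h)$ be feasible in (7). Since $\int_T^\infty s^{-2}=k$ and $a(T)\le\tau$, we have $k(|h|-\tau)_+^2\le z_\alpha^2$. Thus

$$|h|\le(1+z_\alpha)\tau,\tag{20}$$

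and $|\theta|\lesssim\tau$ on $[T,\infty)$. It follows that $|\int f\theta|\lesssim N(f)$ for every $f$, where

$$N(f)=\Big(\int_0^Tf^2s^2\Big)^{1/2}+\tau\int_T^\infty|f|.$$

By (i), $N(w)\sim r$. This gives $\omega_n(F)\lesssim r$.

Both $\nu$ and $\nu^\circ$ give mass $1-o(1)$ to $[u_\delta,\bar u]$, and their density ratio is constant there up to a factor $1+o(1)$. So $|\nu^\circ-\nu|\le o(1)\nu$ on that interval. With (i), this yields $N(w^\circ-w)\le o(1)N(w)+O(n^{-2})=o(r)$, which proves the remaining claims. ∎

The final lemma solves the problem (7).

**Lemma 5.** *There are $h\ge0$ and $\lambda>0$ satisfying (8). The function $\theta=\lambda s^2v$ attains the supremum in (7), and $\omega_n(F)=z_\alpha\|vs\|+\int|v-w|a$. Moreover, there is a constant $C_0$ such that, with $T_0=T-C_0$ and for $n$ large:*

* *$v=w$ on $[0,T_0]$, and $\|vs\|\asymp\omega_n(F)\asymp1/\lambda\asymp r$;*
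* *for $t\ge T_0$, the variation of $v$ on $[t,\infty)$ is $O(r\tau/s(t)^2)$;*
* *$0\le\theta\lesssim\min(s,\tau)$, and the variation of $\theta$ on each unit interval is $O(\tau)$.*

**Proof of Lemma 5.** Fix $\lambda>0$. The integral $\int v$ is continuous and nondecreasing in $h$. It is at most $\int w$ at $h=0$, and it tends to infinity with $h$. So some $h\ge0$ gives $\int v=\int w$. By monotonicity in $h$, the resulting $v\ge0$ is unique almost everywhere. Since $v\ge(h-1/2)/(\lambda s^2)$, we also have $h\le1/2+\lambda n^{-1}\int w$. Uniqueness and dominated convergence then show that $\lambda\|vs\|=\|\theta/s\|$ is continuous in $\lambda$.

Where $w>v$ we have $\theta=h+a$, and where $w<v$ we have $\theta=h-a$. Hence

$$\int w\theta=\int v\theta+\int(w-v)(\theta-h)=\lambda\|vs\|^2+\int|v-w|a.\tag{21}$$

This gives $\lambda^2\|vs\|^2\le\lambda(h+1/2)\int w$, which tends to 0 as $\lambda\to0$. The Cauchy–Schwarz inequality gives $\lambda\|vs\|\ge\lambda n^{-1/2}\int w$, which tends to infinity with $\lambda$. So (8) has a solution, and the corresponding $\theta$ is feasible in (7). For any other feasible pair $(\theta_1,h_1)$,

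$$\int w\theta_1=\int v\theta_1+\int(w-v)(\theta_1-h_1)\le z_\alpha\|vs\|+\int|v-w|a.$$

By (21), $\theta$ attains this bound.

By (20) and $a(T)\asymp\tau$, we have $h\le a$ on $[0,T_0]$ if $C_0$ is large. On that interval $v=\min(w,H)$, where $H=(h+a)/(\lambda s^2)$, so $v$ is nonincreasing there. As in Lemma 1, it follows that $vs\le\sqrt2\|vs\|$ on $[1,T_0]$, that is, $\theta\le\sqrt2z_\alpha s$. For $C_0$ large this is less than $a$. Hence $v<H$ and $v=w$ on $[1,T_0]$. The same holds on $[0,1]$, because $H$ decreases and $w=1$ there. Beyond $T_0$ we have $\theta\le h+a(T_0)\lesssim\tau$. Thus $\theta\lesssim\min(s,\tau)$ everywhere.

By Lemma 1, $\|vs\|^2\ge\int_0^{T_0}w^2s^2\gtrsim\sigma^2$. Also

$$\int_T^\infty w\le\int_{T_0}^\infty w=\int_{T_0}^\infty v\le\|vs\|/s(T_0).$$

With Lemma 4(ii), we obtain $r\lesssim\|vs\|\le\omega_n(F)/z_\alpha\lesssim r$. Since $\lambda\|vs\|=z_\alpha$, also $1/\lambda\asymp r$.

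On $[t,\infty)$, the function $v$ is the median of $\min(w,H(t))$, $H$ and $(h-a)/(\lambda s^2)$. The first two are nonincreasing with values in $[0,H(t)]$, and the third is a difference of two such functions. The variation of $v$ there is therefore at most $4H(t)$, which is $O(r\tau/s(t)^2)$ for $t\ge T_0$. The variation of $\theta=\lambda s^2v$ on a unit interval is then $O(\tau)$ beyond $T_0$. Before $T_0$, the same bound follows from the monotonicity of $w$ and from $\theta\lesssim\tau$. ∎
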